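# Reversing the Asymmetry of Sparse Scaling Laws with ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse-feature model of Sous and Winer, the loss of linear random features falls at least as fast with width as with data. We ask whether the data alone fix this ordering, and show that they do not. Keeping their inputs and their linear target, we determine both exponents of the Bayes-optimal loss for ReLU random features at every point $(\alpha_1,\alpha_2)$ of the phase diagram. The data exponent is unchanged. The width exponent drops exactly in the strip $-1<\alpha_2<0$, and it falls below the data exponent exactly when $\alpha_1^2+\alpha_1-1<\alpha_2<0$. At $\alpha_2=0$ it jumps back to its linear value, because rare neurons become effectively linear on the data. For $\alpha_1>0$ and $0<\alpha_2<1$, the scarcity of these neurons produces a correction larger than every power of the logarithm, which we find with its leading constant. They also make the standard spectral formula for the approximation error fail by a power of the width.

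## 1 Introduction

Neural scaling laws summarize test loss by an exponent $\alpha_N$ for model size $N$ and an exponent $\alpha_D$ for dataset size $D$. Their order decides which resource should grow faster with compute, and empirical fits disagree about it. Hoffmann et al. [1] found $\alpha_N>\alpha_D$, whereas Kaplan et al. [2] found $\alpha_N<\alpha_D$.

Sous and Winer [3] gave a mechanism for the first ordering. When input coordinates are rarely active, many never occur in training, and this lowers $\alpha_D$. Their theory concerns a linear embedding. Their ReLU experiments, at one parameter setting, show the same ordering with a much smaller width exponent. They conclude that the asymmetry comes from sparsity, and leave the nonlinear theory open.

This suggests a question: **can the activation function alone reverse the asymmetry, with the data and the target held fixed?** We answer it with the following results.

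- We find the ReLU width exponent on the whole phase diagram. It depends on more than the input covariance, and it is discontinuous at $\alpha_2=0$ (Theorem 3.1).
- We find the sharp correction to the power law in a region containing the experiments of [3] (Theorem 3.2).
- We prove a joint law in $N$ and $D$, and identify exactly where the asymmetry and the compute-optimal allocation are reversed (Theorem 3.3, Corollaries 3.4 and 5.1).
- We show that the width exponent can be changed by perturbing one activation probability, and that the kernel spectrum can mispredict it (Section 4).

**Related Work.** Linear random features with power-law covariance are analyzed in [4, 5]. For Gaussian inputs, polynomial kernels and activations inherit a summable power-law spectrum up to logarithms [6, 7], and [8] derives sharp learning curves for polynomial kernels. These results cover neither ReLU nor sparse inputs. Bach [9] bounds random-feature approximation errors through the kernel operator. Defilippis, Loureiro and Misiakiewicz [10] prove a spectral formula for the error under a concentration assumption on the eigenfunctions.

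Several of our ingredients are known. That the nonlinear part of an activation acts as a ridge penalty is familiar from high-dimensional analyses [11]. Steinwart [12] studied neurons whose kink misses the data at initialization. Our upper bounds adapt Mendelson's small-ball method [13], and our lower bounds use leave-one-out distances in the manner of [14]. The main new step is to determine which neurons have a kink that the sparse inputs can reach, and to show that the other neurons cannot cancel such a kink.

## 2 Statement of Problem

### 2.1 Learning Sparse Data with ReLU Features

**Data Generation Process.** We use the distribution $\mu$ of [3] in infinite ambient dimension. Fix $\alpha_1\ge-1$ and $\alpha_2$ with $\alpha_1+\alpha_2+1>0$, and write
$$s=\alpha_1+1,\qquad b=\alpha_2+1,\qquad \alpha=s+b-1,\qquad \bar s=\max\{1,s\}.$$
The coordinates of $x$ are independent. With probability $p_j=j^{-s}$, coordinate $j$ is *active* and equals $\pm a_j$ with a fair sign, where $a_j=j^{-b/2}$. Otherwise it is zero. The covariance $\Sigma$ is diagonal with entries $\lambda_j=j^{-1-\alpha}$. Note that $x_1=\pm1$ is always active.

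**Random Feature Model.** Let $w,u^1,\dots,u^N$ be independent standard Gaussian sequences. The target is $y=w\cdot x$. A neuron $u$ gives the feature
$$\phi_u(x)=(u\cdot x)_+=\tfrac12\,u\cdot x+\psi_u(x),\qquad \psi_u(x)=\tfrac12|u\cdot x|.$$
These functions almost surely belong to $\mathcal H=L^2(\mu)$. Since ReLU is homogeneous, the weight variance $1/N$ used in [3] gives the same predictors. Let $\mathcal F_N$ be the span of the $N$ features.

### 2.2 Main Goals

The Bayes-optimal loss of the model is
$$\ell_{\rm Bayes}(N,D)=\inf_{\hat\theta}\ \mathbb E\Big(w\cdot x-\sum_{i\le N}\hat\theta_i\phi_{u^i}(x)\Big)^2,$$
where $\hat\theta$ ranges over measurable functions of the neurons and of $D$ independent labeled examples. Its two bottlenecks are
$$A_N=\mathbb E\operatorname{dist}^2(w\cdot x,\mathcal F_N)=\sum_j\mathbb E\operatorname{dist}^2(x_j,\mathcal F_N),\qquad B_D=\mathbb E\operatorname{tr}\Sigma(I-P_X).$$
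Here $P_X$ is the projection onto the span of the training inputs in $\ell^2$. We seek the exponents of both terms. The appendices contain the proofs.

## 3 Scaling Asymptotics of Sparse ReLU Features

### 3.1 Prior Results: Linear Features Allow Only One Ordering

For linear features the approximation error depends only on $\Sigma$ and has order $N^{-\alpha}$ [4, 5]. On the other hand, $P_X$ has rank at most $D$, so $B_D\ge\sum_{j>D}\lambda_j\asymp D^{-\alpha}$. No input distribution with this covariance can therefore give a linear model $\alpha_D>\alpha_N$.

### 3.2 Underparameterized Regime

**Theorem 3.1 (Width Exponent).** *As $N\to\infty$, $A_N=N^{-\alpha_N+o(1)}$, where*
$$\alpha_N=\begin{cases}\dfrac{\bar s\,\alpha}{1+\alpha},&-1<\alpha_2<0,\\[2mm] \alpha,&\alpha_2\le-1\ \text{ or }\ \alpha_2\ge0.\end{cases}$$
*If $\alpha_2>1$, then $A_N\asymp N^{-\alpha}$.*

Inside the strip $\bar s<1+\alpha$, so ReLU strictly lowers the exponent. The exponent is continuous at $\alpha_2=-1$ and jumps at $\alpha_2=0$.

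*Interpretation.* The following picture is only a guide to the proof. Fitting $J$ coordinates takes a readout with $\|\theta\|^2\approx J/N$. This readout also creates the unwanted function $\sum_i\theta_i\psi_{u^i}$, which can be cancelled on roughly the $N$ most likely inputs. The remaining inputs have mass $N^{1-\bar s+o(1)}$. Minimizing $J^{-\alpha}+JN^{-\bar s}$ gives the exponent in the strip.

This count assumes that every neuron has a kink within reach of the data. The weight $u_1$ acts as a bias, and $k$ further active coordinates can offset it by about $k^{1-b/2}$. A neuron with $|u_1|=t$ occurs with probability about $e^{-t^2/2}$, and reaching its kink takes about $t^{2/(2-b)}$ simultaneous activations. The two powers of $t$ cross at $b=1$. From that point on, $N^{1-o(1)}$ neurons are effectively linear on each half $\{x_1=\pm1\}$ of the data, and the readout can use those alone.

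**Theorem 3.2 (Sharp Correction).** *Let $\alpha_1>0$ and $0<\alpha_2<1$, and put $\gamma_b=\mathbb E|u_1|^{2/b}=2^{1/b}\,\Gamma(\tfrac12+\tfrac1b)/\sqrt\pi$. Then*
$$A_N=N^{-\alpha}\exp\left[(1+o(1))\,\frac{2\alpha\,\gamma_b^{\,b}}{(2-b)^2}\left(\frac{b\log N}{s\log\log N}\right)^{2-b}\right].$$

The exponent $2-b$ tends to one as $\alpha_2\downarrow0$, so the correction approaches a power of $N$ at the jump.

### 3.3 Overparameterized Regime and the Two-Exponent Law

**Theorem 3.3 (Joint Scaling).** *For all $N$ and $D$,*
$$\max\{A_N,B_D\}\le\ell_{\rm Bayes}(N,D)\le A_N+B_D.$$
*Moreover, $B_D=D^{-\alpha_D+o(1)}$ with $\alpha_D=\alpha/\bar s$.*

The value of $\alpha_D$ is the one found in [3]. Combining the two bottlenecks gives
$$\boxed{\ \ell_{\rm Bayes}(N,D)\asymp N^{-\alpha_N+o(1)}+D^{-\alpha/\bar s+o(1)}.\ }$$
Thus $\alpha_N<\alpha_D$ holds precisely in the part of the strip where $\bar s^{\,2}<1+\alpha$.

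**Corollary 3.4 (Reversed Asymmetry).** *For admissible $(\alpha_1,\alpha_2)$, ReLU features have $\alpha_N<\alpha_D$ if and only if*
$$\alpha_1^2+\alpha_1-1<\alpha_2<0 .$$

This region meets the two-exponent phase of [3] for every $0<\alpha_1<(\sqrt5-1)/2$. At $(\alpha_1,\alpha_2)=(0.1,-0.1)$, for example, $(\alpha_N,\alpha_D)$ is $(1,\,10/11)$ for linear features and $(0.55,\,10/11)$ for ReLU features.

## 4 Failure of Universality

The recovery of the linear exponent depends on one coordinate being always active.

**Proposition 4.1 (One Probability Changes the Exponent).** *Let $\alpha_1>0$ and $0\le\alpha_2<1$. If $p_1=1$ is replaced by any fixed $p_1\in(0,1)$, the width exponent drops from $\alpha$ to $s\alpha/(1+\alpha)$.*

The spectral prediction misses this recovery. The operator $\mathcal K=\mathbb E\,\phi_u\otimes\phi_u$ has each $x_j$ as an eigenfunction, with eigenvalue $\lambda_j/4$. For our target, the approximation-limit formula of [10] therefore reads
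$$\mathsf A_N=\sum_j\frac{\nu\lambda_j}{\lambda_j/4+\nu},\qquad\text{where }\ \operatorname{tr}\mathcal K(\mathcal K+\nu)^{-1}=N.$$

**Proposition 4.2 (Failure of the Spectral Formula).** *If $\alpha_1>0$ and $\alpha_2\ge0$, then $\mathsf A_N/A_N\ge N^{\alpha b/(1+\alpha)-o(1)}$.*

This does not contradict [10], which assumes concentration. It shows that the formula cannot be extended to this model.

**Remark 4.3 (Comparison with Experiments).** The experiments in [3] use $(\alpha_1,\alpha_2)=(1,0.3)$. There Theorem 3.2 gives
$$A_N=N^{-2.3}\exp\big[(c+o(1))(\log N/\log\log N)^{0.7}\big],\qquad c\approx5.8 .$$
The reported ReLU exponents, about $1.25$ and $1.5$ from joint fits with width sweeps up to $N=256$, are therefore not the asymptotic width exponent. They bracket $s\alpha/(1+\alpha)\approx1.39$, the value obtained without the rare linear neurons. If lower-order terms are ignored, the displayed expression falls below $N^{-1.39}$ only beyond $N\approx10^{12}$. This numerical comparison is heuristic.

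## 5 Compute-Optimal Scaling Laws

We use the cost proxy $\mathsf C=ND\min\{N,D\}$ of [3]. By Theorem 3.3, reaching loss $\varepsilon$ requires $N=\varepsilon^{-1/\alpha_N+o(1)}$ and $D=\varepsilon^{-1/\alpha_D+o(1)}$, and these sizes suffice. Substituting them into $\mathsf C$ proves the following.

**Corollary 5.1 (Compute-Optimal Frontier).** *The optimal loss is $\mathsf C^{-\alpha_C+o(1)}$, attained at $N^*=\mathsf C^{\alpha_C/\alpha_N+o(1)}$ and $D^*=\mathsf C^{\alpha_C/\alpha_D+o(1)}$, where*
$$\frac1{\alpha_C}=\frac1{\alpha_N}+\frac1{\alpha_D}+\frac1{\max\{\alpha_N,\alpha_D\}}.$$
*In the region of Corollary 3.4, $N^*/D^*$ grows as a power of $\mathsf C$.*

The overparameterized optimum, which [3] rules out for linear features, thus occurs for ReLU.

## 6 Gradient Descent Attains Both Limits

Gradient descent from zero, with a stable step size, converges to the minimum-norm least-squares readout. Let $\hat f_{N,D}$ be the resulting predictor when each example $(x,y)$ is accompanied by its mirror image $(-x,-y)$. This uses no new labels and no knowledge of $\alpha_1$ or $\alpha_2$.

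**Proposition 6.1 (Training to Completion).** *Almost surely, $\hat f_{N,D}$ converges in $\mathcal H$ as $D\to\infty$, and the limit has expected loss $A_N$. This also holds without mirror images. Almost surely, $\hat f_{N,D}$ converges in $\mathcal H$ as $N\to\infty$, and the limit has expected loss $B_D$.*

## 7 Conclusion

With linear features, sparsity affects only the data exponent once the covariance is fixed. With ReLU features it also affects the width exponent, through the frequency of combinations of active coordinates and the ability of those combinations to reach a neuron's kink. The resulting law can have either ordering, and it has a discontinuity that is absent from the linear model.

**Limitations.** We treat noiseless linear targets and frozen Gaussian weights. The joint law concerns the Bayes-optimal readout, which may use $\mu$, and the cost in Section 5 is a proxy. For gradient descent we identify the two limits but not the double-descent region between them. We do not determine the data exponent of minimum-norm interpolation without mirror images, although Theorem 3.3 bounds it above by $\alpha/\bar s$.

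## Appendix A. Notation and Standard Tools

Write $L=\log N$ and $\xi_j=a_j|u_j|$. Asymptotic estimates are for large $N$. The positive constants $c,C$ may depend on any parameter held fixed as $N\to\infty$. Besides the Chernoff, bounded-differences and Gaussian concentration inequalities, we use three published results.

- **VC bound** [15, Theorem 8.3.23]. Over a class of sets of VC dimension $d\ge1$, the expected maximal difference between the true measure and the empirical measure of $n$ samples is at most $C\sqrt{d/n}$.
- **Hypercontractivity** [16, Theorem 9.21]. If $F$ is a polynomial of degree $k$ in independent fair signs and $p\ge2$, then $(\mathbb E\|F\|^p)^{2/p}\le(p-1)^k\,\mathbb E\|F\|^2$. Minkowski's inequality extends the scalar statement to Hilbert-valued $F$.
- **Matrix Laplace bound** [17, Theorem 3.6]. If $M_1,\dots,M_D$ are independent symmetric $J\times J$ matrices with $\mathbb Ee^{-tM_a}\preceq e^{-\beta}I$ for some $t>0$, then $\mathbb P(\lambda_{\min}(\sum_aM_a)\le y)\le Je^{ty-\beta D}$.

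Since $\dim\mathcal F_N\le N$, Ky Fan's principle gives
$$A_N\ge\sum_{j>N}\lambda_j\ge cN^{-\alpha}.\tag{1}$$
We also use $\sum_j\min\{\lambda_j,\rho\}\asymp\rho^{\alpha/(1+\alpha)}$ for $0<\rho\le1$, whose upper bound holds for every $\rho>0$. A nonincreasing nonnegative sequence satisfies $i\omega_i^r\le\sum_l\omega_l^r$, so for $0<r<1$,
$$\sum_{i>m}\omega_i\le C_r\Big(\sum_l\omega_l^r\Big)^{1/r}m^{1-1/r}.\tag{2}$$

For $s>1$ and $1<b<2$, put
$$h_k=(\gamma_b/k)^{b/2},\qquad t_k=\frac{2kh_k}{2-b},\qquad k_*=\frac{bL}{s\log L}.$$
Theorem 3.2 then states that $\log(N^\alpha A_N)\sim\alpha t_{k_*}^2/2$. For any index set $\mathcal J$ and $y>0$,
$$\sum_{j\in\mathcal J}\mathbb P(\xi_j>yh_k)=\mathbb E\,\#\{j\in\mathcal J: j<ky^{-2/b}|u_1|^{2/b}/\gamma_b\}\le ky^{-2/b}.\tag{3}$$

## Appendix B. Underparameterized Regime: Upper Bounds

### B.1 Approximation by Selected Neurons

**Lemma B.1.** *Fix $q\in(0,1]$. Let $t\ge0$, and let $\mathcal G$ be an event of probability at least $q$ that depends only on $(|u_j|)_{j\ge2}$. Let $\mathbb Q$ be the law of $u$ conditioned on $\mathcal G\cap\{|u_1|\ge t\}$, and set*
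$$n=\big\lfloor\tfrac q2N\,\mathbb P(|u_1|\ge t)\big\rfloor,\qquad \tau_m=\inf_{\dim V\le m}\mathbb E_{\mathbb Q}\operatorname{dist}^2(\phi_u,V).$$
*There are $c,C>0$, depending only on $q$ and $\alpha$, such that for $n\ge C$ and $m=\lfloor cn\rfloor$,*
$$A_N\le C(\tau_m/n)^{\alpha/(1+\alpha)}+Ce^{-cn}.$$

*Proof.* Except with probability $e^{-n/4}$, at least $n$ neurons satisfy the conditioning event. The first $n$ of them are independent with law $\mathbb Q$. Relabel them $u^1,\dots,u^n$.

*Step 1: a small-ball estimate.* For $g\in\mathcal H$ let $v=(\langle g,x_j\rangle)_j\in\ell^2$. Then
$$\langle g,\phi_u\rangle-\langle g,\phi_{-u}\rangle=u\cdot v=u_1v_1+u'\cdot v',$$
where primes omit the first coordinate. Under $\mathbb Q$, the variables $u'$, $|u_1|$ and $\operatorname{sgn}u_1$ are independent.

Before conditioning, $|u'\cdot v'|<\frac q2\|v'\|$ has probability at most $q/2$. Its $\mathbb Q$-probability is therefore at most $1/2$. Also $\mathbb Q(|u_1|\ge q/2)\ge1/2$, and the sign of $u_1$ aligns the two terms with probability at least $1/2$. Hence $\mathbb Q(|u\cdot v|\ge\frac q2\|v\|)\ge1/8$. Since $\mathbb Q$ is invariant under $u\mapsto-u$,
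$$\mathbb Q\big(|\langle g,\phi_u\rangle|\ge\tfrac q4\|v\|\big)\ge\tfrac1{16}.\tag{4}$$
In particular, $\mathbb E_{\mathbb Q}\,\phi_u\otimes\phi_u$ has infinite rank, and $\tau_m>0$.

*Step 2: two uniform estimates.* Let $P$ project onto the top $2m$ eigenvectors of this operator, and put $r_u=(I-P)\phi_u$. Then $\mathbb E_{\mathbb Q}\|r_u\|^2\le\tau_m$, and $\mathbb E_{\mathbb Q}\langle g,r_u\rangle^2\le\tau_m/m$ for $\|g\|\le1$. Set
$$\kappa=1000\sqrt{\tau_m/m},\qquad S=\sup_{\|g\|\le1}\frac1n\sum_{i\le n}\min\{1,|\langle g,r_{u^i}\rangle|/\kappa\}.$$
Symmetrization and contraction give $\mathbb ES\le0.001+2\kappa^{-1}\sqrt{\tau_m/n}\le0.003$. By bounded differences, $S\le0.01$ except with probability $e^{-cn}$.

The sets $\{u:|\langle g,P\phi_u\rangle|>\kappa\}$ are preimages of unions of two half-spaces in dimension $2m$, so their VC dimension is $O(m)$. Take $m/n$ small enough. The VC bound and bounded differences then show that their empirical and true measures differ by at most $0.01$, uniformly, except with probability $e^{-cn}$.

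*Step 3: duality.* On these events, let $g$ be a unit vector orthogonal to $\mathcal F_N$. Since $\langle g,P\phi_{u^i}\rangle=-\langle g,r_{u^i}\rangle$, we obtain $\mathbb Q(|\langle g,P\phi_u\rangle|>\kappa)\le0.02$. Markov's inequality gives $\mathbb Q(|\langle g,r_u\rangle|>\kappa)\le0.001$. Thus $\mathbb Q(|\langle g,\phi_u\rangle|>2\kappa)<1/16$, and (4) forces $\|v\|\le8\kappa/q$.

Taking the supremum over such $g$ gives $\operatorname{dist}^2(x_j,\mathcal F_N)\le\min\{\lambda_j,64\kappa^2/q^2\}$. Now sum over $j$. On the exceptional events, use the bound $\sum_j\lambda_j$. ∎

### B.2 Counting Inputs: The Case $b<1$

Apply Lemma B.1 without conditioning. The bound $\tau_m\le\mathbb E\|x\|^2$ gives $A_N\le CN^{-\alpha/(1+\alpha)}$, which is the required estimate when $s\le1$.

If $s>1$, almost every input has finitely many active coordinates, so $\mu$ is discrete. Let $1<1/r<\min\{s,s+b\}$. The weight $\mu(x)\|x\|^2$ is at most the product of $p_j(1+a_j^2)$ over the active coordinates. Therefore
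$$\sum_x\big(\mu(x)\|x\|^2\big)^r\le\prod_j\big(1+2(p_j+\lambda_j)^r\big)<\infty .$$
Let $V$ be spanned by the indicators of the $m$ inputs of largest weight. Since $\mathbb E_u\phi_u(x)^2\le\|x\|^2$, inequality (2) gives $\tau_m\le Cm^{1-1/r}$. Hence, for $s>1$ and any admissible $b$,
$$A_N\le N^{-\min\{s,\,s+b\}\,\alpha/(1+\alpha)+o(1)}.\tag{5}$$
Because $b\le0$ forces $s>1$, and $s+b=1+\alpha$, this proves the upper bounds of Theorem 3.1 for all $b<1$.

### B.3 Linear Neurons: The Case $b\ge1$

Let $Z=\sum_{j\ge2}u_jx_j$, and define $e_u$ by
$$\phi_u=\tfrac12(1+x_1\operatorname{sgn}u_1)\,u\cdot x+e_u .$$
Checking the two signs of $x_1$ gives $|e_u|\le(|Z|-|u_1|)_+$. Under $\mathbb Q$, the first term has mean squared distance at most $q^{-1}\sum_{j>m/4}\lambda_j$ from the span of $\{x_j,x_1x_j:j\le m/4\}$.

Suppose that $n\to\infty$ and that some space $V'$ of dimension at most $m/2$ satisfies
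$$\mathbb E_{\mathbb Q}\operatorname{dist}^2(e_u,V')\le N^{-\alpha}.\tag{6}$$
Then $\tau_m\le Cn^{-\alpha}$, and Lemma B.1 yields
$$A_N\le C\big(N\,\mathbb P(|u_1|\ge t)\big)^{-\alpha}.\tag{7}$$
We verify (6) for three choices of $t$ and $\mathcal G$.

**The constant-factor bound for $b>2$.** Take $t=2\sum_{j\ge2}a_j$ and $\mathcal G=\{\sum_{j\ge2}\xi_j\le t\}$. Markov's inequality allows $q=1/2$, and $e_u=0$. Hence $A_N\le CN^{-\alpha}$.

**The exponent for $b\ge1$.** Consider
$$\Lambda_u(\beta)=\log\mathbb E_xe^{\beta Z}=\sum_{j\ge2}\log\big(1+p_j(\cosh(\beta\xi_j)-1)\big)\ge0 .$$
Fix $\delta>0$ and recall that $a_j\le j^{-1/2}$. Each term is at most $\beta\xi_j$, so the terms with $j\le\delta\beta^2$ have total expectation at most $2\sqrt\delta\,\beta^2$. Each later term has expectation at most
$$p_j(e^{\beta^2a_j^2/2}-1)\le e^{1/(2\delta)}\beta^2\lambda_j .$$
These later terms sum to $o(\beta^2)$. Since $\delta$ is arbitrary, $\mathbb E\Lambda_u(\beta)=o(\beta^2)$ as $\beta\to\infty$.

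Given $\varepsilon>0$, take $t=\varepsilon\sqrt L$, $\beta=2\alpha\sqrt L/\varepsilon$ and $\mathcal G=\{\Lambda_u(\beta)\le\alpha L\}$. Markov's inequality again allows $q=1/2$. Using $y_+^2\le2\beta^{-2}e^{\beta y}$ and the symmetry of $Z$, every selected neuron satisfies
$$\|e_u\|^2\le4\beta^{-2}e^{\alpha L-\beta t}\le N^{-\alpha}.$$
So (6) holds with $V'=\{0\}$, and (7) gives $A_N\le N^{-\alpha(1-\varepsilon^2/2)+o(1)}$. Let $\varepsilon\to0$. Together with (1) and (5), this proves Theorem 3.1 outside the strip.

**The upper bound in Theorem 3.2.** Take $k=\lceil(1+\varepsilon)k_*\rceil$ and $t=(1+\varepsilon)t_k$. Since $t^2=o(L)$, we will have $n=N^{1-o(1)}$. Let $\mathcal G$ be the event that every sum of at most $k$ of the $\xi_j$, $j\ge2$, is at most $t$.

All such sums are bounded by $kh_k+\sum_j(\xi_j-h_k)_+$. By (3), this has expectation at most $kh_k(1+\int_1^\infty y^{-2/b}dy)=t_k$. We may thus take $q=\varepsilon/(1+\varepsilon)$.

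For selected neurons, $e_u$ is supported on the set $\mathcal X_k$ of inputs with more than $k$ active coordinates besides the first. At each input, $\mathbb E_{\mathbb Q}\,e_u(x)^2\le q^{-1}\sum_ja_j^2<\infty$. Fix $r$ with $\max\{1,s-\varepsilon b\}<1/r<s$. For $z\ge1$, comparison with an integral gives
$$\sum_{x\in\mathcal X_k}\mu(x)^r\le2z^{-k}\prod_{j\ge2}(1+2zj^{-sr})\le2z^{-k}\exp(Cz^{1/(sr)}).$$
At $z=k^{sr}$, the $1/r$-th power of this bound is at most $k^{-sk}e^{Ck}=N^{-(1+\varepsilon)b+o(1)}$.

Let $V'$ be spanned by the indicators of the $\lfloor m/2\rfloor$ most likely inputs in $\mathcal X_k$. By (2), the left side of (6) is at most $N^{-(1+\varepsilon)b+1-1/r+o(1)}\le N^{-\alpha}$. Now (7) gives $\log(N^\alpha A_N)\le(1+o(1))\alpha t^2/2$. Let $\varepsilon\to0$. ∎

## Appendix C. Underparameterized Regime: Lower Bounds

In Sections C.1–C.4, assume $s>0$ and $0<b<2$, and fix $0<\vartheta<1-b/2$. Define
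$$H=\sum_{j\le L}u_jx_j,\qquad \chi(u)=\mathbb P_x(|H|\le L^\vartheta).$$
Thus $\chi(u)$ measures how often the first $L$ coordinates bring the neuron near its kink.

### C.1 Reaching the Kink

**Lemma C.1.** *There is $C_0$, depending only on $s,b,\vartheta$, with the following property. Fix $\zeta>0$ and put $J=N^\zeta$. Let $\mathcal I\subset(J,2J]$ be a deterministic index set, and let $Y=\sum_{j>L,\,j\notin\mathcal I}u_jx_j$. For large $N$, with probability at least $1-N^{-2}$ over $(u_j)_{j\notin\mathcal I}$,*
$$\mathbb P_x(|Y-y|\le J^{-b/2})\ge J^{-C_0}\qquad\text{for all }|y|\le2L^\vartheta .$$

*Proof.* Choose $\delta>0$ so small that
$$(1+\delta)(1-\delta b/2)>1,\qquad \vartheta+\tfrac b2(1+\delta)^2<1.\tag{8}$$
Put $m_r=J^{(1+\delta)^{-r}}$ and $\eta_r=m_r^{-b/2}$. Let $R$ be the largest index with $m_R\ge L^{1+\delta}$. Then $m_R<L^{(1+\delta)^2}$ and $R=O(\log L)$. The blocks $\mathcal I_r=(m_r,2m_r]$, $1\le r\le R$, are disjoint and lie in $(L,J]$.

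*Step 1: inactive coordinates supply steps of every size.* At level $r$, divide $[0,\eta_r]$ into equal cells of length between $\eta_{r-1}/2$ and $\eta_{r-1}$. Call $(u,x)$ *rich* if, for every level $r$, each cell contains $\xi_j$ for at least $L$ inactive coordinates $j\in\mathcal I_r$.

On $\mathcal I_r$ we have $\eta_r/2\le a_j\le\eta_r$ and $p_j\le1/2$. Under the joint law of $(u,x)$, each $j$ therefore qualifies for a given cell independently, with probability at least $c\eta_{r-1}/\eta_r$. The expected count is at least $cm_r^{1-\delta b/2}$, which by (8) exceeds $L^{1+\delta'}$ for some $\delta'>0$. There are at most $2RJ$ cells. By Chernoff's inequality, richness fails with probability smaller than every power of $1/N$.

Gaussian concentration also gives $\mathbb E_xY^2=\sum_{j>L,\,j\notin\mathcal I}\lambda_ju_j^2\le1$, except with probability $\exp(-cL^{1+\alpha})$. By the Markov and Chebyshev inequalities, all $u$ outside a set of probability $N^{-2}$ satisfy
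$$\mathbb P_x\big((u,x)\text{ is rich and }|Y|\le2\big)\ge\tfrac12.\tag{9}$$

*Step 2: steering $Y$ to $y$.* Fix such a $u$, a target $y$, and an input in the event (9). While $|Y-y|>\eta_R$, activate a new coordinate from the top cell of level $R$, with the sign that moves $Y$ toward $y$. Each step reduces the gap by at least $\eta_R/2$. By (8), the number of steps is at most
$$n_0=\lceil6L^\vartheta/\eta_R\rceil\le L^{1-\delta''}$$
for some $\delta''>0$, so the cell is not exhausted.

Next, for $r=R,\dots,1$, activate one new coordinate from the level-$r$ cell containing the current gap, again moving toward $y$. This reduces the gap to at most $\eta_{r-1}$. The final input lies in $E=\{|Y-y|\le J^{-b/2}\}$.

*Step 3: the cost of steering.* Activating a fixed set $M$ of inactive coordinates with prescribed signs multiplies probability by at least $\prod_{j\in M}p_j/2$. The sets used above have at most $n_0+1$ elements in $\mathcal I_R$ and one in each other block. Summing over these sets and their $2^{|M|}$ sign patterns, (9) gives
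$$\tfrac12\le\mathbb P_x(E)\sum_M\prod_{j\in M}4j^s\le\mathbb P_x(E)\,W_R^{n_0}\prod_{r=1}^RW_r,$$
where $W_r=1+4\sum_{j\in\mathcal I_r}j^s\le m_r^{s+2}$. Finally, $\prod_{r=1}^Rm_r\le J^{1/\delta}$ and $W_R^{n_0}=N^{o(1)}\le J/2$. Take $C_0=1+(s+2)/\delta$. ∎

### C.2 A Reachable Kink Cannot Be Cancelled

**Lemma C.2.** *Fix $\varepsilon>0$. For large $N$ and every deterministic subspace $V\subset\mathcal H$ of dimension at most $N$,*
$$\mathbb P_u\big(\operatorname{dist}^2(\psi_u,V)<\chi(u)N^{1-\bar s-\varepsilon}\big)\le1/N .$$

*Proof.* Let $s_0=\min\{s,1\}$, and fix an integer $k$ with $s_0k>C_0+4$. Set
$$J=N^{1/(s_0k-C_0-4)},\qquad \eta=J^{-b/2},\qquad \mathcal I=(J,J+J^{s_0}]\cap\mathbb N.$$
This choice is legitimate because $C_0$ does not depend on $\zeta$. Let $\mathcal I'=\{j\in\mathcal I:2\eta\le\xi_j\le3\eta\}$. With probability at least $1-2N^{-2}$, the conclusion of Lemma C.1 holds and $|\mathcal I'|\ge cJ^{s_0}$. Neither event involves the signs $\epsilon_j=\operatorname{sgn}u_j$, $j\in\mathcal I$. Condition on everything except these signs, and assume that both events hold and that $\chi=\chi(u)>0$.

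For a $k$-element set $T\subset\mathcal I'$, let $E_T$ be the event that $|H|\le L^\vartheta$ and that the active coordinates in $\mathcal I$ are exactly $T$. Let $\Psi_T$ be the orthogonal projection onto functions supported on $E_T$ and odd in each $x_j$, $j\in T$. The events $E_T$ are disjoint, so $\Psi=\sum_T\Psi_T$ is an orthogonal projection. Averaging over sign flips gives
$$\Psi_T\psi_u=\Big(\prod_{j\in T}\epsilon_j\Big)f_T,\qquad f_T=\mathbf 1_{E_T}\,\Delta_T(H+Y)\prod_{j\in T}\operatorname{sgn}x_j,$$
where
$$\Delta_T(y)=2^{-k-1}\sum_{\sigma\in\{\pm1\}^T}\Big(\prod_{j\in T}\sigma_j\Big)\Big|y+\sum_{j\in T}\sigma_j\xi_j\Big|.$$

Pairing terms that differ in one sign shows $|\Delta_T|\le3\eta/2\le1$. Put $y_T=\sum_{j\in T}\xi_j-3\eta$. If $|y-y_T|\le\eta$, only the all-minus term has a negative argument, and that argument is at most $-2\eta$. Without the absolute values the sum would vanish, since $k\ge2$. Hence
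$$|\Delta_T(y)|\ge2^{1-k}\eta\qquad\text{whenever }|y-y_T|\le\eta.\tag{10}$$

Since $\sum_{j\in\mathcal I}p_j\le2$ and $p_j\le1/2$ on $\mathcal I$, the active set in $\mathcal I$ equals $T$ with probability between $cJ^{-sk}$ and $J^{-sk}$. This set, $H$ and $Y$ are independent under $\mu$. Apply Lemma C.1 with target $y_T-H$, and use $\eta^2\ge J^{-2}$. This gives
$$c\chi J^{-sk-C_0-2}\le\|f_T\|^2\le\chi J^{-sk}.$$
There are at least $cJ^{s_0k}$ sets $T$, so
$$Q:=\|\Psi\psi_u\|^2=\sum_T\|f_T\|^2\ge c\chi NJ^{2-sk}.$$

Let $P$ project onto $\Psi V$. Neither $P$ nor $Q$ depends on the signs, and $\operatorname{dist}^2(\psi_u,V)\ge Q-\|P\Psi\psi_u\|^2$. The $f_T$ are orthogonal and $\operatorname{rank}P\le N$, so
$$\mathbb E_\epsilon\|P\Psi\psi_u\|^2=\sum_T\|Pf_T\|^2\le N\max_T\|f_T\|^2\le CJ^{-2}Q.$$
By hypercontractivity, $\mathbb P_\epsilon(\|P\Psi\psi_u\|^2>Q/2)\le C_pJ^{-p}$. This is below $N^{-2}$ for a large fixed $p$.

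Thus $\operatorname{dist}^2(\psi_u,V)\ge Q/2\ge\chi NJ^{-sk}$ with probability at least $1-3N^{-2}$. It remains to choose $k$ so large that $sk/(s_0k-C_0-4)\le\bar s+\varepsilon$, which is possible because $s/s_0=\bar s$. ∎

### C.3 From Kinks to Loss

Let $d_i$ be the distance from $\psi_{u^i}$ to the span of $\{\psi_{u^l}:l\ne i\}$.

**Lemma C.3.** *If $d>0$, $1\le K\le N$ is an integer, and $\mathbb P(d_1<d)\le K/(8N)$, then*
$$A_N\ge cK\min\{\lambda_K,d^2/N\}.$$

*Proof.* Call neuron $i$ *bad* if $d_i<d$. Let $U$ be the $N\times K$ matrix formed by the first $K$ weights of each neuron, so that $\mathbb E\|U\|\le2\sqrt N$. By Markov's inequality, with probability at least $1/2$ we have $\|U\|\le8\sqrt N$ and at most $K/2$ bad neurons. Fix such a realization.

Replace each $u^i$ by $\epsilon_iu^i$, with independent fair signs. This operation preserves the law of the neurons and leaves every $\psi_{u^i}$ unchanged. For each good neuron, choose $g_i$ with $\|g_i\|\le1/d$ and $\langle g_i,\psi_{u^l}\rangle=\mathbf 1_{i=l}$ for all $l$. For a unit vector $z\in\mathbb R^K$ orthogonal to the bad rows of $U$, put
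$$G=\tfrac12\sum_{i\text{ good}}\epsilon_i(Uz)_i\,g_i,\qquad\text{so that}\qquad\mathbb E_\epsilon\|G\|^2\le16N/d^2 .$$

Any predictor has the form $f=v\cdot x+h$, with $v=\frac12\sum_i\theta_i\epsilon_iu^i$ and $h=\sum_i\theta_i\psi_{u^i}$. Since $z\cdot v=\langle G,h\rangle$,
$$1=z\cdot(z-v)+\langle G,h\rangle\le\lambda_K^{-1/2}\|(z-v)\cdot x\|+\|G\|\,\|h\|.$$
Linear functions are odd and $h$ is even, so they are orthogonal. Cauchy–Schwarz now gives $\|z\cdot x-f\|^2\ge(\lambda_K^{-1}+\|G\|^2)^{-1}$. By Jensen's inequality,
$$\mathbb E_\epsilon\operatorname{dist}^2(z\cdot x,\mathcal F_N)\ge(\lambda_K^{-1}+16N/d^2)^{-1}.$$
There are at least $K/2$ orthonormal choices of $z$. The sum of their squared distances is at most $\sum_{j\le K}\operatorname{dist}^2(x_j,\mathcal F_N)$, which proves the lemma. ∎

### C.4 Completion of the Proofs

Conditioning on the other neurons allows us to apply Lemma C.2 to $d_1$.

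**Proof of Theorem 3.1.** It remains to prove the lower bound for $0<b<1$, where $s>0$ automatically. Choose $\vartheta\in(\frac12,1-\frac b2)$. This is the step that needs $b<1$. Gaussian concentration gives $\sum_j\lambda_ju_j^2\le L^{2\vartheta}/4$, except with probability $\exp(-cL^{2\vartheta})\le1/N$. On that event, Chebyshev's inequality gives $\chi(u)\ge3/4$.

By Lemma C.2, $\mathbb P(d_1^2<\frac34N^{1-\bar s-\varepsilon})\le2/N$. Apply Lemma C.3 with $K=\lceil N^{(\bar s+\varepsilon)/(1+\alpha)}\rceil$, which lies in $[16,N]$ for small $\varepsilon$ and large $N$. We obtain $A_N\ge cN^{-(\bar s+\varepsilon)\alpha/(1+\alpha)}$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.2.** Only the lower bound remains. For small $\varepsilon>0$, put $k=\lfloor(1-2\varepsilon)k_*\rfloor$ and $t=(1-\varepsilon)t_k$. For a constant $M>1$, let
$$F=\{2\le j\le L:\ h_k<\xi_j\le Mh_k\}.$$
Since $L/k\to\infty$, equation (3) and dominated convergence give $k^{-1}\sum_{2\le j\le L}\mathbb P(\xi_j>yh_k)\to y^{-2/b}$. Consequently,
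$$\mathbb E|F|\le k,\qquad \mathbb E\sum_{j\in F}\xi_j=\big(1-M^{1-2/b}+o(1)\big)t_k .$$
Choose $M$ with $M^{1-2/b}<\varepsilon/2$. The variables $\xi_j\mathbf 1_{j\in F}/h_k$ are independent and bounded by $M$. By Chernoff's inequality, except with probability $e^{-ck}$,
$$|F|\le(1+\varepsilon)k\qquad\text{and}\qquad\sum_{j\in F}\xi_j\ge t.$$

Suppose also that $|u_1|\le t$. Start with $x_1=1$ and all other coordinates inactive. Activate elements of $F$ one at a time, with signs opposing $u_1$. Each step has size at most $Mh_k\le1$, so at some stage $|H|\le1$. The probability of this configuration of the first $L$ coordinates gives
$$\chi(u)\ge\tfrac12\,(L^{-s}/2)^{(1+\varepsilon)k}\prod_{j\ge2}(1-p_j)\ge N^{-(1-\varepsilon)b}.$$

Apply Lemma C.2 with $\varepsilon b/2$ in place of $\varepsilon$, and set $d^2=N^{-\alpha+\varepsilon b/2}$. Since $t^2=o(k)$,
$$\mathbb P(d_1<d)\le e^{-t^2/2}+e^{-ck}+N^{-1}\le3e^{-t^2/2}.$$
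Take $K=\lceil24Ne^{-t^2/2}\rceil=N^{1-o(1)}$. Then $K\le N$ and $\lambda_K\le d^2/N$, so Lemma C.3 gives $A_N\ge cN^{-\alpha}e^{\alpha t^2/2}$. Let $\varepsilon\to0$. ∎

### C.5 Failure of Universality

**Proof of Proposition 4.1.** The proofs of (5) and of Lemmas C.1 and C.2 do not use $p_1=1$. Lemma C.3 remains valid once $\lambda_K\le p_1$. For $p_1<1$, the zero input gives $\chi(u)\ge\prod_{j\ge1}(1-p_j)>0$ for every $u$ and every admissible $\vartheta$. The lower-bound argument for Theorem 3.1 therefore applies and matches (5). ∎

**Proof of Proposition 4.2.** Fix $k\ge2$, and take an integer $J\asymp N^{1/k}$ with $\binom Jk\ge2N$. Put $\eta=J^{-b/2}$. For a $k$-element set $T\subset(J,2J]$, let $E'_T$ be the event that $x_1=1$ and the active set is $\{1\}\cup T$. Then $\mu(E'_T)\ge cJ^{-sk}$. The functions
$$g_T=\mu(E'_T)^{-1/2}\,\mathbf 1_{E'_T}\prod_{j\in T}\operatorname{sgn}x_j$$
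are orthonormal, and
$$\langle g_T,\phi_u\rangle=\mu(E'_T)^{1/2}\,\Delta_T(u_1)\prod_{j\in T}\operatorname{sgn}u_j.$$
The signs make these variables orthogonal for distinct $T$.

With probability at least $c\eta$, all $\xi_j$ with $j\in T$ lie in $[2\eta,3\eta]$ and $|u_1-y_T|\le\eta$. The algebraic estimate (10) then gives $\langle g_T,\mathcal Kg_T\rangle\ge cJ^{-sk}\eta^3$. So $\mathcal K$ has $2N$ eigenvalues of size at least $cN^{-s-3b/(2k)}$. The parameter $\nu$ is at least this large, since otherwise its defining trace would exceed $N$.

As $k$ is arbitrary,
$$\mathsf A_N\ge c\sum_j\min\{\lambda_j,\nu\}\ge N^{-s\alpha/(1+\alpha)-o(1)}.$$
Divide by $A_N=N^{-\alpha+o(1)}$. ∎

## Appendix D. Overparameterized Regime and Gradient Descent

**Proof of Theorem 3.3.** The posterior mean of $w$ is $P_Xw$. The expected loss of any estimator $\hat f$ is therefore $B_D+\mathbb E\|(P_Xw)\cdot x-\hat f\|^2$. The best readout projects $(P_Xw)\cdot x$ onto $\mathcal F_N$. Its second term is at most $A_N$, because $P_Xw$ has conditional covariance $P_X\preceq I$. Every $\hat f\in\mathcal F_N$ also has expected loss at least $A_N$. This proves the two inequalities.

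We have already seen that $B_D\ge cD^{-\alpha}$. A coordinate that is never active is orthogonal to the training inputs. For $s>1$ this gives $B_D\ge\sum_j\lambda_j(1-p_j)^D\ge cD^{-\alpha/s}$, as in [3].

For the upper bound, put $J=\lfloor(D/\log^2D)^{1/\bar s}\rfloor$ and $z=(x_j/\sqrt{\lambda_j})_{j\le J}$. Then
$$\mathbb Ezz^\top=I,\qquad \mathbb E(zz^\top)^2=\operatorname{diag}(J-1+p_j^{-1})\preceq2J^{\bar s}I.$$
For $t=1/(4J^{\bar s})$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ gives $\mathbb Ee^{-tzz^\top}\preceq e^{-3t/4}I$. By the matrix Laplace bound, the training vectors satisfy $\sum_az^a(z^a)^\top\succeq\frac D2I$, except with probability $Je^{-D/(16J^{\bar s})}$. This is smaller than every power of $1/D$.

On that event regress the labels on $z$, and otherwise predict zero. Given $w$, the omitted terms $\sum_{j>J}w_jx_j$ are centered, independent across examples, and independent of the $z^a$. The expected loss on the good event is therefore at most $(1+2J/D)\sum_{j>J}\lambda_j$. The posterior mean does at least as well as this estimator, so $B_D\le CJ^{-\alpha}=D^{-\alpha/\bar s+o(1)}$. ∎

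**Proof of Proposition 6.1.** In each limit, a normalized Gram matrix of fixed size converges by the strong law of large numbers. The null space of its limit is almost surely contained in its own null space. The ranks therefore agree eventually, and the pseudoinverses converge.

As $D\to\infty$, the normal equations converge to the population equations, with or without mirror images. The limit is the projection of $w\cdot x$ onto $\mathcal F_N$, whose expected loss is $A_N$.

As $N\to\infty$, the strong law in $\mathcal H$ gives the limit $\sum_a\beta_ak(\cdot,x^a)$, summed over the $2D$ mirrored inputs. Here
$$k(x,x')=\tfrac14\,x\cdot x'+\mathbb E_u\psi_u(x)\psi_u(x'),$$
and $\beta=G^+y$, where $G$ is the kernel matrix and $y$ the label vector. The vector $y$ lies in the range of the linear Gram matrix, hence in the range of $G$. So the limit interpolates.

Exchanging mirror pairs commutes with $G$ and negates $y$, so it also negates $\beta$. The even part of the kernel therefore cancels. The limit is a linear interpolant whose weight vector lies in the span of the inputs. It must be $(P_Xw)\cdot x$, whose expected loss is $B_D$. ∎
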